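# The Approximability of Filling for Layout Density Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chemical-mechanical polishing requires all $w\times w$ windows of a layout to have similar feature densities, and fill is inserted to achieve this. The Filling Problem of Kahng, Robins, Singh and Zelikovsky asks for fill that maximizes the minimum window density while keeping every window below a given cap. We determine how accurately it can be solved in polynomial time when fill consists of unit squares on prescribed sites and every window position counts. Assume P ≠ NP, and let $w$ be fixed and sufficiently large. If the cap must be respected, the best achievable additive error is $\Theta(w)$ squares per window. If the cap may be exceeded by as much as the error, the best error is $\Theta(\log^{3/2}w)$. For $s$ up to a fixed small power of $w$, the excess needed to reach error $w/s$ is governed by a one-sided discrepancy of planar point sets, whose order lies between $\log s$ and $\log^{3/2}s$. The lower bounds extend to freely shaped fill.

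**Keywords:** Density control, metal fill, floating windows, hardness of approximation, LP rounding, discrepancy

## 1 Introduction

The thickness of a polished layer depends on the local density of the features beneath it. Foundries therefore bound the density in every window of a given size, and designers meet the bounds by adding fill. Kahng, Robins, Singh and Zelikovsky [8] formulated this task as an optimization problem over all window positions. They solved a relaxation in which fill is divisible and only the windows of a fixed dissection are constrained, and they asked for provably good algorithms for the problem itself.

Three lines of later work bear on this question.

- Fill synthesis has been approached by Monte-Carlo and greedy methods [4] and by approximation schemes for a fixed-dissection linear program [7]. Floating windows have been treated in filling experiments [5] and in exact density analysis [15]. To our knowledge, none of this work bounds from below the error that efficient filling algorithms must make.
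- Asano, Matsui and Tokuyama [2] proved that optimal matrix rounding is NP-hard for $2\times2$ windows. Charikar, Newman and Nikolov [3] proved tight hardness for the discrepancy of general set systems. Neither gives a gap that grows with the size of a square window.
- The worst-case discrepancy of $m$ points with respect to rectangles is $\Theta(\log^{3/2}m)$, by results of Nikolov [12] and Wei [14]. This controls two-sided rounding error. It does not account for a cap that must not be exceeded.

We give upper and lower bounds that match in the two extreme regimes, and we reduce the regime between them to one combinatorial quantity.

### Notation and Problem Formulation

- A *layout* is an $n\times n$ array of unit cells. Each cell is a *feature*, a *site*, or *void*.
- A *fill* is any set of sites. This models a fixed fill pattern whose elements can be inserted independently.
- A *window* is any $w\times w$ subarray. Its *position* is its lower-left corner.
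- The *load* of a window is its number of features and filled sites. Its density is its load divided by $w^2$.
- $U$ is the *cap* on loads. The unfilled layout is assumed to respect it.
- $C$ and $c$ are large and small positive absolute constants, which may differ between statements. We write $x(A)$ for $\sum_{q\in A}x_q$.

> **The Filling Problem.** Among fills with all loads at most $U$, maximize the minimum load. Call the optimum OPT. A **$(\Delta,\Gamma)$-solution** is a fill with all loads in $[\mathrm{OPT}-\Gamma,\ U+\Delta]$. We call $\Delta$ the *overshoot* and $\Gamma$ the *loss*.

Our results are as follows.

1. **No overshoot.** A $(0,4w)$-solution can be found in polynomial time. For every sufficiently large fixed $w$, finding a $(0,cw)$-solution is NP-hard.
2. **Both errors small.** Overshoot and loss $O(\log^{3/2}w)$ can be achieved in expected polynomial time. For every sufficiently large fixed $w$, achieving $\Delta+\Gamma\le c\log^{3/2}w$ is NP-hard.
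3. **The trade-off.** For $2\le s\le w$, overshoot $O(\log^{3/2}s)$ permits loss $O((w/s)\log^{3/2}s)$ in expected polynomial time. For fixed parameters with $1\le\Gamma\le w\,2^{-C(\Delta+1)}$, finding a $(\Delta,\Gamma)$-solution is NP-hard. Thus overshoot $o(\log w)$ still leaves loss $w^{1-o(1)}$.
4. **The governing quantity.** Let $\rho_1$ be the one-sided discrepancy function of Section 2, and fix $s\ge2$ and $w\ge s^C$. Overshoot $C\rho_1(s^C)$ with loss $w/s$ is achievable in polynomial time. Overshoot $\rho_1(s)/C-1$, if nonnegative, with loss $w/s^C$ is NP-hard.

We do not determine the order of $\rho_1(s)$ between $\log s$ and $\log^{3/2}s$. The algorithms use the site model above. The lower bounds also hold for the geometric formulation of [8] (see the Appendix).

### Organization

Section 2 studies rounding error in quadrants. Section 3 gives the filling algorithms. Section 4 builds a device that forces a cluster of sites to be mostly full or mostly empty, even when every window may lose $\Gamma$ squares. Section 5 realizes the device in a layout and proves the lower bounds. Section 6 lists open questions.

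## 2 Rounding Error in Quadrants

Let $NE(p)$ and $SW(p)$ be the open quadrants with apex $p$. Let $P$ be a finite planar set with distinct $x$-coordinates and distinct $y$-coordinates. A *quadrant set* is a set $P\cap NE(p)$ or $P\cap SW(p)$. For $e:P\to\mathbb R$, with $Q$ ranging over quadrant sets, put

$$\mathrm{err}_1(e)=\max\Big\{\max_Q e(Q),\,-e(P)\Big\},\qquad \mathrm{err}_2(e)=\max_Q|e(Q)|.$$

Both are subadditive and positively homogeneous.

**Definition:** $\rho_i(m)$ is the maximum of $\min_{S\subseteq P}\mathrm{err}_i(1_S-x)$ over all sets $P$ of at most $m$ points and all weights $x\in[0,1]^P$.

Clearly $\rho_1(m)\le\rho_2(m)\le m$. The first lemma collects known results.

**Lemma 1** *Let $m\ge2$. (a) Weights in $[0,1]$ on $m$ points can be rounded to $\{0,1\}$, in expected polynomial time, with error $O(\log^{3/2}m)$ on every axis-parallel rectangle. (b) $\rho_2(m)\ge c\log^{3/2}m$.*

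**Proof:** Part (a) is Nikolov's argument [12], made constructive by Aden-Ali [1, Theorem 1]. That theorem signs a sequence of vectors of norm at most 1, in linear time, so that every prefix sum is a sum of three standard Gaussian vectors.

Sort the points by height, and let $\lambda=1+\lceil\log_2m\rceil$. Give each point $\lambda^{-1/2}$ times the indicator vector of the dyadic intervals containing its $x$-rank. The imbalance of a southwest quadrant is the inner product of a prefix sum with a vector of norm at most $\lambda$. A union bound gives imbalance $O(\lambda^{3/2})$ on all rectangles with probability at least $1/2$, and success can be checked. Rounding one binary digit at a time [9] extends this to weights.

Wei [14] proves that for some $m$-point set, every two-coloring has an anchored rectangle of imbalance $\Omega(\log^{3/2}m)$. Weights $1/2$ give (b). □

The next construction is a ternary recursion, in the spirit of the three-permutations example of [11].

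**Lemma 2** *$\rho_1(3^k)\ge(k+1)/14$ for odd $k$. Hence $c\log m\le\rho_1(m)\le C\log^{3/2}m$ for $m\ge2$.*

**Proof:** The points are the leaves of a complete ternary tree of depth $k$. Arrange the three subtrees of a node along an increasing diagonal if its depth is even, and along a decreasing diagonal otherwise. Let $e=1_S-\frac12$ and $\eta=\mathrm{err}_1(e)$.

Descend from the root to a leaf $q$, choosing a subtree of minimum $e$-sum at even depths and of maximum $e$-sum at odd depths. Let $e_j$ be the sum at depth $j$, and put $d_j=(-1)^je_j$. Then $|d_j|\ge\frac12$, $d_0\ge-\eta$, and $d_{j+1}\ge-d_j/3$. Moreover,

$$\sum_{j=0}^kd_j=\sum_{j\text{ even}}(e_j-e_{j+1})=e(P\cap NE(q))+e(P\cap SW(q))\le2\eta .$$

Let $A$ and $-B$ be the sums of the positive and of the negative $d_j$. Each negative term after $d_0$ follows a positive term at least three times as large, so $B\le A/3+\eta$. Therefore

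$$2\eta\ge A-B\ge\tfrac12(A+B)-\tfrac32\eta\ge\tfrac14(k+1)-\tfrac32\eta .$$

The upper bound follows from Lemma 1. □

We need one set that is hard for all uniform weights in a range. Comparisons of this kind appear in work on weighted discrepancy [6].

**Lemma 3** *For $i\in\{1,2\}$ and $m\ge2$, there is a nonempty set $P$ of at most $m^2$ points such that $\mathrm{err}_i(1_S-t1_P)\ge\rho_i(m)/75-1$ for all $S\subseteq P$ and all $t\in[\frac15,\frac45]$.*

**Proof:** Take a weighted set $P_0$ attaining $\rho_i(m)$, and fix $t$. Let $D$ be the maximum over $P'\subseteq P_0$ of $\min_{S\subseteq P'}\mathrm{err}_i(1_S-t1_{P'})$, attained by $P_t$. We claim that $\rho_i(m)\le25D$.

Subdivide $[0,1]$ recursively, splitting $[a,a+\lambda]$ at $a+t\lambda$. The intervals at depth $j$ have at most $j+1$ different lengths, each at most $(4/5)^j$. With arbitrarily small error, move all weights to endpoints of intervals at some large depth.

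Now process the depths $j$ in decreasing order. For each length $\lambda$, let $P'$ contain the points whose weight is the splitting point of a depth-$j$ interval of that length. Take an optimal $S$ for $P'$. Move the weights of $S$ to the right endpoints of their intervals, and the other weights of $P'$ to the left endpoints. The change is $\lambda(1_S-t1_{P'})$. At the end all weights are 0 or 1, and these changes have total error at most $D\sum_j(j+1)(4/5)^j=25D$.

To form $P$, arrange copies of the sets $P_t$, for the multiples $t$ of $1/m$ in $[\frac15,\frac45]$, along a decreasing diagonal. Suppose $\mathrm{err}_i(1_S-t1_P)=\eta$. Every quadrant set of a copy is a quadrant set of $P$, and the complement of a copy is a disjoint union of two quadrant sets. So the error within each copy is at most $3\eta$. Moving $t$ to the nearest chosen multiple adds at most 1. Hence $3\eta+1\ge\rho_i(m)/25$. □

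## 3 Computing the Fill

### 3.1 Filling Without Overshoot

Give each site a variable $x_q\in[0,1]$, and maximize the minimum fractional load subject to the cap on every window. This linear program has value at least OPT. Let $x$ be an optimal solution, extended by zero to the other cells.

Partition the layout into $w\times w$ *blocks*, padding with void cells. A *corner rectangle* is a rectangle within a block that contains a corner of the block. Each window is a disjoint union of at most four corner rectangles. We round each block separately.

**Lemma 4** *For any integer $s\ge1$, the weights in one row of a block can be rounded to multiples of $1/s$ in $[0,1]$, keeping zeros, so that no prefix or suffix gains weight and none loses $2/s$ or more.*

**Proof:** We use a variant of the familiar rounding of partial sums. Let $X_i$ be the prefix sums. Mark the multiples of $1/s$ in $[1/s,\,X_w-1/s]$, and give cell $i$ weight $1/s$ for each mark in $(X_{i-1},X_i]$. There are at most $sX_i$ marks up to $X_i$, and at most $s(X_w-X_i)$ marks beyond it. So no prefix or suffix gains. The whole row loses less than $2/s$, and hence so does each prefix and suffix. □

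**Theorem 5** *A $(0,4w)$-solution can be found in deterministic polynomial time.*

**Proof:** Apply Lemma 4 with $s=1$. A window consists of at most $2w$ row prefixes and suffixes. □

### 3.2 Trading Overshoot for Loss

Suppose rounding adds at most $\alpha$ to every corner rectangle and removes at most $\beta$ from every block in total. The complement of a corner rectangle consists of at most three others, so each corner rectangle loses at most $\beta+3\alpha$. The result is a $(4\alpha,\,4\beta+12\alpha)$-solution.

To *trim* an amount $E$ from one end of a strip, lower its weights starting from that end, until $E$ has been removed or nothing remains. Any part of the strip that is cut off at that end then loses at least $E$ or all of its weight. Cells of weight zero are never filled.

**Theorem 6** *For every integer $2\le s\le w$, a solution with overshoot $O(\log^{3/2}s)$ and loss $O((w/s)\log^{3/2}s)$ can be found in expected polynomial time.*

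**Proof:** Apply Lemma 4, losing at most $2w/s$ per block. Every positive weight is now at least $1/s$. The *depth* of a cell of positive weight is the least weight of a corner rectangle containing it.

Put $s_0=s$. For $j\ge1$, put $s_j=s^{2^{j-1}}$ and $D_j=Ks_j^2$, where $K$ is a constant. Class 0 consists of the cells of depth at most $D_1$, and class $j\ge1$ of those with depth in $(D_j,D_{j+1}]$. The classes stay fixed from now on. A nonempty class has $s_j\le w$.

A row has at most $2sD_{j+1}$ cells of class $j$. A horizontal strip of height $s_j$ therefore has at most $2Ks_j^6$ of them. Let $E_j$ be the error bound of Lemma 1(a) for that many points, and let $F_j=E_1+\dots+E_j$. Then $F_j=O(\log^{3/2}K\cdot\log^{3/2}s_j)$, so we can choose $K$ with $D_j\ge s_j^2+2F_j$ for all $j\ge1$.

*Step 1.* For each nonempty class $j\ge1$, partition the block into horizontal strips of height $s_j$, and also into vertical strips of width $s_j$. Trim $F_j$ from both ends of each strip.

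Let $Q$ be a corner rectangle containing a cell of class $j\ge1$. Its weight exceeded $s_j^2+2F_j$. Apart from one $s_j\times s_j$ square, $Q$ is covered by end parts of these strips. The end parts in one of the two directions had total weight at least $F_j$. Hence $Q$ loses at least $F_j$.

*Step 2.* Treat each class $j\ge0$ separately. In each horizontal strip of height $s_j$, trim $E_j$ from both ends, and then round by Lemma 1(a).

An end part of full height does not gain in this step, since it was either emptied or trimmed by $E_j$. A corner rectangle meets at most one strip in less than its full height. It therefore gains at most $E_j$ from class $j$, and nothing if it contains no cell of that class.

Consider the highest class that a corner rectangle meets. Step 1 pays for the gains from all classes $j\ge1$ up to that one, so $\alpha=E_0$. Finally,

$$\beta=O\Big(\sum_j(w/s_j)\log^{3/2}s_j\Big)=O\big((w/s)\log^{3/2}s\big).\qquad\square$$

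Only class 0 causes overshoot. For that class, one-sided rounding suffices.

**Theorem 7** *For fixed integers $s\ge2$ and $w\ge s^C$, a $(C\rho_1(s^C),\,w/s)$-solution can be found in deterministic polynomial time.*

**Proof:** Since $w$ is fixed, all roundings can be found by exhaustive search. We change Step 2 for class 0 only. Put $D=D_1$, and split the class into four groups according to the corner of a rectangle witnessing depth at most $D$. By symmetry, consider the southwest group.

Let $P$ be its part in a horizontal strip of height $s^3$. Then $|P|\le Ks^6$. Put $r=\rho_1(Ks^6)$, and perturb the points slightly to make their coordinates distinct. Each $q\in P$, together with the points southwest of it, has weight at most $D$. Trim $r+2D$ from the left, from the right, and from the bottom of $P$. Then round the remaining weights, with a change $e$ satisfying $\mathrm{err}_1(e)\le r$.

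Southwest and northeast quadrants gain at most $r$. End parts of full height are quadrant sets that have been trimmed, so they do not gain.

Let $Q$ be the part of $P$ northwest of a point $p$. If $P\cap NE(p)$ is empty, then $Q$ is a quadrant set and $e(Q)\le r$. Otherwise $SW(p)$ has weight at most $D$. Writing $Q$ as the set left of $p$ minus $SW(p)$ gives $e(Q)\le r+D$.

If $Q$ contains a filled point $q$, then $q$ survived trimming. Of the $r+2D$ units trimmed from the left, at most $D$ lay at $q$ or southwest of it. The rest lay in $Q$. So $Q$ has no net gain. Southeast quadrants are handled in the same way by the bottom trim.

Thus $\alpha\le4r$. Each strip loses $O(s^2)$, so the bound on $\beta$ is unchanged when $s^3\le w$. Replacing $s$ by a sufficiently large constant power of $s$ reduces the loss to $w/s$. □

## 4 Forcing Integral Behavior

The set in Lemma 3 resists fractional values, but a loss of a few squares overcomes one copy of it. To withstand a loss of order $w$, we tie order $w$ copies to a common value. The connections can also be weakened by omitting fill. We therefore arrange them in a binary tree whose clusters triple in size at each level while their number halves.

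### 4.1 Stacks

Consider planar points labeled positive or negative, each representing a cluster of $a$ sites. For a set $A$ of points, let $f(A)$ be its number of filled sites, and put

$$e_t(A)=f(A)-at\,|A^+|-a(1-t)\,|A^-| .$$

Call $A$ *balanced* if $|A^+|=|A^-|$. In that case $e_t(A)$ does not depend on $t$, and we write $e(A)$.

**Definition:** A *stack* is a sequence of balanced sets $X_0,X_1,\dots$, called *layers*, together with a list of *tests* $(\ell,p)$. The *content* of a test is $(X_\ell\cap NE(p))\cup(X_{\ell+1}\cap SW(p))$, and it must be balanced. A fill is *$\eta$-good* if $e\le\eta$ on every content and $e\ge-\eta$ on every layer.

**Lemma 8** *Let $X\subset(9,31)^2$ be balanced, with distinct coordinates, and let $h\ge1$ be an integer. There is a stack $X,R,Z$ in $(0,40)^2$, of size polynomial in $|X|$ and $h$, with the following properties. The layer $Z$ consists of $h$ positive points at $(2,4)$ and $h$ negative points at $(4,2)$. Every layer is the content of a test. Every $\eta$-good fill satisfies*

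$$e_t(X\cap NE(p))\le(3+4|X|/h)\,\eta\quad\text{for all }p,\qquad\text{where }t=f(Z^+)/(ah).$$

**Proof:** For each distinct set $Q=X\cap NE(p)$, choose an apex $p\in(8,32)^2$. Choose the apexes with distinct $x$-coordinates and off the axis-parallel lines through $X$. Let $k=\big||Q^+|-|Q^-|\big|$, and let $\sigma$ be the minority sign in $Q$ (either sign if $k=0$).

In a very short $x$-interval around $p$, place *runs* $Y_1,Y_1',\dots,Y_h,Y_h'$ from left to right, each of $k$ points. The $Y_i$ have sign $\sigma$, and the $Y_i'$ have the opposite sign. These points, over all $Q$, form $R$.

To assign heights, regroup $\bigcup_iY_i$ into *bundles* $B_1,\dots,B_k$ of $h$ points each. Regroup $\bigcup_iY_i'$ into $B_1',\dots,B_k'$ in the same way. In the vertical order of $R$, make every bundle consecutive, with $B_j'$ immediately above $B_j$. Use heights in $(4,6)$ when $\sigma=+$, and in $(2,4)$ when $\sigma=-$.

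Thus $R$ is a sequence of balanced pairs of runs horizontally, and of balanced pairs of bundles vertically. The tests are as follows.

1. For one $x$ in each gap between pairs of runs, including the two outer gaps, use $(0,(x,39))$ and $(1,(x,1))$. Their contents are the parts of $R$ left and right of $x$. For one $y$ in each gap between pairs of bundles, again including the outer gaps, use $(0,(39,y))$ and $(1,(1,y))$. Their contents are the parts of $R$ below and above $y$.
2. For $y$ between $B_j$ and $B_j'$, use $(1,(3,y))$ if $\sigma=+$, and $(1,(5,y))$ if $\sigma=-$. The content is $Z^\sigma$ together with the part of $R$ above $y$.
3. For $x$ between $Y_i$ and $Y_i'$, use $(0,(x,p_y))$. The content is $Q$ together with the part of $R$ left of $x$.
4. Use $(0,(1,1))$ and $(1,(39,39))$, whose contents are $X$ and $Z$.

All these contents are balanced. Contents of type 1 come in complementary pairs, so each has $-2\eta\le e\le\eta$. Also $e_t(Z^+)=0$ and $e_t(Z^-)=e(Z)\ge-\eta$.

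By type 2, the part of $R$ above $B_j$ has $e_t\le2\eta$. Adding $B_j$ to it gives a content of type 1, so $e_t(B_j)\ge-4\eta$. Hence $e_t(\bigcup_iY_i)\ge-4k\eta$, and some $i$ has $e_t(Y_i)\ge-4k\eta/h$. The corresponding test of type 3 gives $e_t(Q)\le\eta+2\eta+4k\eta/h$. □

Only the order of the free coordinates matters. We may therefore take dyadic coordinates with polynomially bounded denominators. We also keep tests at distinct positions and off the axis-parallel lines through their two layers.

### 4.2 Base Tiles and Merge Tiles

Fix $i\in\{1,2\}$ and $m$. Take $P$ from Lemma 3, and put $M=2m^2$. We use two kinds of stacks, called *tiles*. The *value* of a tile is the filled fraction of its cluster $Z^+$.

A *base tile* has $a=1$. Its set $X$ consists of $P$, labeled positive, and a set $\bar P$ of $|P|$ negative points southeast of $P$. Apply Lemma 8 with $h=M$. Apply it again after reflecting $X$ through $(20,20)$, and reflect the result back. This gives five layers $Z',R',X,R,Z$.

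A *merge tile* is Lemma 8 with $h=3$ and a set $X$ of four points. The positive points are $(9.5,30.5)$ and $(29.5,10.5)$. The negative points are $(10.5,29.5)$ and $(30.5,9.5)$.

**Lemma 9** *Consider an $\eta$-good fill of a tile with value $t$.*

*(a) In a base tile, the filled set $S\subseteq P$ has $\mathrm{err}_1(1_S-t1_P)\le22\eta$. If also $e\ge-\eta$ on every content, then $\mathrm{err}_2(1_S-t1_P)\le22\eta$.*

*(b) In a merge tile, each positive point of $X$ has filled fraction within $28\eta/a$ of $t$.*

**Proof:** (a) Lemma 8 gives $e_t\le7\eta$ on northeast quadrant sets of $X$. It also gives $e_{t'}\le7\eta$ on southwest quadrant sets, where $t'$ is the filled fraction of $Z'^+$. Both $P$ and $\bar P$ are quadrant sets of both kinds, and $e(X)\ge-\eta$. So $e_t(P)$ and $e_{t'}(P)$ lie in $[-8\eta,7\eta]$, and $|t-t'|\,|P|\le15\eta$. The first claim follows.

Under the additional hypothesis, the complementary fill is also $\eta$-good and has value $1-t$. Applying the first claim to it gives the second.

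(b) Each of the four points is a northeast quadrant set, so it has $e_t\le9\eta$. Their sum is at least $-\eta$, so each has $e_t\ge-28\eta$. □

### 4.3 Chains

Let $N=2^J$. A *chain* has $N$ base tiles at level 0 and $N/2^j$ merge tiles at each level $j=1,\dots,J$. Level-$j$ tiles are scaled by $2^j$, and consecutive ones differ by the translation $2^j(40,-40)$. They lie corner to corner, so a test sees no points of other tiles at its level.

Pair the tiles at level $j$ consecutively. If the first tile of a pair has lower-left corner $o$, place their parent at $o-2^j(17,57)$. The four clusters in the children's layers $Z$ then coincide with the four points of the parent's layer $X$, and we identify them. A level-$j$ merge tile consequently has $a=3^{j-1}M$.

The chain is a stack with layers $0,\dots,T$, where $T=2J+4$. It lies in a square of side $O(N)$. Its *value* is that of its top tile, whose cluster $Z^+$ has $3^JM$ sites.

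**Lemma 10** *Let $\delta\ge1$ and $\rho_i(m)\ge C\delta$. The value of a chain lies outside $[\frac14,\frac34]$ in each of the following cases:*

*(i) $i=1$, every content has $e\le\delta$, and every whole layer has $e\ge-N\delta$;*

*(ii) $i=2$, $N=1$, and every content has $|e|\le\delta$.*

**Proof:** Case (ii) follows from Lemmas 3 and 9(a).

For (i), let $\eta(B)$ be the least $\eta\ge\delta$ for which the fill is $\eta$-good on tile $B$. Each tile's part of a layer has $e\le\delta$, and these parts sum to at least $-N\delta$. Their negative parts therefore sum to at most $2N\delta$. A tile has at most five layers, so the average of $\eta(B)$ at level $j$ is at most $11\cdot2^j\delta$.

Choose a base tile uniformly at random. Its ancestor at each level is also uniform. By Lemma 9(b), the expected difference between its value and the chain's value is at most

$$\sum_{j\ge1}\frac{28\cdot11\cdot2^j\delta}{3^{j-1}M}<\frac{2000\,\delta}{M}.$$

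By Markov's inequality, some base tile has both $\eta(B)\le33\delta$ and difference at most $6000\delta/M$. The latter is at most $1/20$, because $M\ge\rho_1(m)\ge C\delta$. By Lemmas 3 and 9(a), the value of this tile lies outside $[\frac15,\frac45]$. □

## 5 Synthesis of Hard Layouts

The Filling Problem imposes the same bounds on all windows, whereas our construction constrains only selected ones. We first show how features can make the selected windows tight while keeping all others feasible.

### 5.1 From Window Requirements to Features

Let $w$ be a multiple of 8. A *specification* consists of finitely many sites at points of $(8\mathbb Z)^2$, together with disjoint squares of window positions called *zones*. Each zone is a *floor* or a *bank*. The middle of a bank, meaning the concentric square of half its side, contains disjoint squares called *ceilings*.

All windows positioned in a floor or ceiling $\Pi$ must contain the same set $A(\Pi)$ of sites. Each $\Pi$ has an integer *target* $0\le d(\Pi)\le|A(\Pi)|$. Let $V\ge1$ be an integer bound on the number of sites in any window. We require two further conditions.

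- **(S1)** All squares have centers in $(8\mathbb Z)^2$ and sides divisible by 32. Zones have side at least $300\sqrt V$. Each ceiling $\Pi$ has side at least $300\sqrt{|A(\Pi)|}$.
- **(S2)** If two positions in zones differ by $(iw,jw)$, where $i,j$ are integers with $|i|,|j|\le12$, then $i=j$.

**Lemma 11** *From a specification, one can construct a layout with the given sites, and bounds $L<U$, in time polynomial in $w$ and the specification's diameter, such that:*

*(a) the unfilled layout has all loads at most $U$;*

*(b) a fill with exactly $d(\Pi)$ sites in every $A(\Pi)$ has all loads in $[L,U]$;*

*(c) a fill with all loads in $[L-\Gamma,U+\Delta]$ has at most $d(\Pi)+\Delta+600$ sites in $A(\Pi)$ for every ceiling, and at least $d(\Pi)-\Gamma-600$ for every floor.*

**Proof:** Put $H=2V$ and $v(\Pi)=|A(\Pi)|-d(\Pi)$. The *tent* on a square is the product of two piecewise linear functions that equal 1 at the center and 0 at the boundary. The *plateau* on a bank is the analogous product of trapezoids, equal to 1 on its middle. Define a function $b$ of window position as the sum of:

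- $H$ times the plateau on each bank;
- $v(\Pi)$ times the tent on each ceiling;
- $-(H-v(\Pi))$ times the tent on each floor.

Then $|b|\le3V$. By (S1), the mixed derivative $b_{xy}$ is constant on aligned $8\times8$ squares, and $|b_{xy}|\le36/300^2$.

Let $T_x,T_y$ shift the argument of a function by $w$ in the respective coordinate. The integral of $b_{xy}$ over the window at $p$ is $(T_x-1)(T_y-1)b(p)$. Define

$$F=\Big(1-\tfrac1{12}\sum_{i=1}^{12}T_x^{i}\Big)\Big(1-\tfrac1{12}\sum_{j=1}^{12}T_y^{-j}\Big)=(T_x-1)(T_y-1)\,G .$$

Here $G$ is a sum of 144 shifts with coefficients of magnitude at most 1. Thus $z=Gb_{xy}$ has bounded support, satisfies $|z|\le1/8$, and has window integrals $Fb$.

By (S2), the nonzero terms of $Fb(p)$ all have the same value of $i+j$. Hence $Fb=b$ in zones. Elsewhere,

$$|Fb|\le\big(\tfrac2{12}+\tfrac{12}{144}\big)\,3V=\tfrac34V.$$

Next we turn the density $\frac12+z$ into cells. Take a square region, aligned to multiples of $w$, containing the sites, the support of $z$, and all windows positioned in zones. Give each $8\times8$ square the number $4+8z\in[3,5]$. Round the two-dimensional prefix sums of these numbers to nearest integers, and take mixed differences. This assigns each square an integer $k\in[1,7]$. Within that square, make cell $(a,a')$ a feature when $(a-a')\bmod8<k$.

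Each row and each column of the square has exactly $k$ features. So the feature count of a rectangle anchored at the region's corner differs from the integral of $\frac12+z$ by at most $64+4$. The first term comes from the one square cut in both directions, and the second from the rounded prefix sums. For a window, the error is less than 300.

Every specified site is currently a feature, because it is cell $(0,0)$ of its square. Convert these features into sites, and make all non-feature, non-site cells void. If $\mathrm{vac}(p)$ counts the unfilled sites in the window at $p$, then

$$\big|\,\mathrm{load}(p)-w^2/2-Fb(p)+\mathrm{vac}(p)\,\big|\le300. \tag{1}$$

Set $U=w^2/2+H+300$ and $L=w^2/2-H-300$.

Under the hypothesis of (b), $\mathrm{vac}=v(\Pi)$ throughout each floor and ceiling, so $Fb-\mathrm{vac}\in[-H,H]$ there. In the rest of a bank this quantity lies in $[-V,H]$. Outside the zones it lies in $[-\frac74V,\frac34V]$. This proves (b). The upper estimates only use $\mathrm{vac}\ge v(\Pi)$ in ceilings, which proves (a). For (c), evaluate (1) at the center of $\Pi$. □

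### 5.2 The Reduction

**Theorem 12** *There is an absolute constant $C$ with the following property. Fix $m\ge2$, $w$, $\Delta\ge0$ and $\Gamma\ge1$ such that either*

*(i) $\rho_1(m)\ge C(\Delta+1)$ and $w\ge m^C\Gamma$, or*

*(ii) $\rho_2(m)\ge C(\Delta+\Gamma)$ and $w\ge m^C$.*

*Given a layout and bounds $L,U$, it is NP-hard to distinguish the case that some fill has all loads in $[L,U]$ from the case that no fill has all loads in $[L-\Gamma,U+\Delta]$. Consequently, finding a $(\Delta,\Gamma)$-solution is NP-hard.*

**Proof:** It suffices to use any window size $w_0\le w$. Indeed, insert $w-w_0$ void columns after every $w_0$-th column, and do the same for rows. The new windows of size $w$ have the same loads as the old windows of size $w_0$. Below we write $w$ for the size that we choose.

In case (i), let $N=2^J$ be the least power of two with $N\ge\Gamma$, and put $\delta=\Delta+601$. In case (ii), put $N=1$ and $\delta=\Delta+\Gamma+600$. Use the corresponding chain of Section 4. Since the parameters are fixed, it is a fixed finite object.

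*Nodes and constraints.* We reduce from Cubic Planar Monotone 1-in-3 SAT, which is NP-complete [10]. Its instances have no negations, three variables per clause, and a planar cubic incidence graph. The question is whether some assignment makes exactly one variable true in every clause.

Draw the incidence graph in a grid of polynomial size, with disjoint grid paths for its edges [13]. Dilate the drawing by $\Lambda=200(T+1)$, and call its grid points *nodes*. Each step of a path is a *pair constraint* on its two nodes. Modify the drawing as follows.

1. At each clause vertex, two of the three entering steps are perpendicular. Delete these two pair constraints. The clause vertex and the two nodes just separated from it are three corners of a grid square. They form a *clause constraint*.
2. Each variable now has a tree of pair constraints. Make its three clause nodes lie at even distance from the variable vertex. To change a parity, use a straight stretch ten steps from the variable vertex, replacing $(0,0),(1,0),(2,0)$ by $(0,0),(1,1),(2,1),(2,0)$. The diagonal step is a pair constraint on a grid square with no other nodes.
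3. At the midpoint of each dilated unit segment, attach one new *spur* node by a pair constraint. Put it south of a horizontal segment or west of a vertical one.

Each node receives a cluster of $a^*=3^JM$ sites. Each constraint will require approximately $a^*$ filled sites among its nodes. Each spur also receives its own chain, and a pair constraint with the chain's top cluster $Z^+$.

*Geometry.* Let $u$ be a power of two that is a sufficiently large polynomial in $m$. Scale the chain by $u$, so that it lies in $[-r,r]^2$ for a power of two $r=\Theta(Nu)$. Take $w=K_0r$, where $K_0$ is a sufficiently large constant power of two. This $w$ is at most $m^C\Gamma$ in case (i), and at most $m^C$ in case (ii).

Give the node grid pitch $3w/4$. Translate layer $\ell$ of a chain by $o+(\ell w,\ell w)$, where $o+(Tw,Tw)$ is the grid point diagonally southwest of its spur. Pack each cluster on $(8\mathbb Z)^2$, as compactly as possible, around its point. By the choice of $\Lambda$, different chains are more than $20w$ apart.

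The window at $o+(\ell w,\ell w)+p$ now contains exactly the content of test $(\ell,p)$. We specify the following zones.

- For $0\le\ell<T$, place a bank of side $4r$ centered at $o+(\ell w,\ell w)$. Put a small ceiling around each test $(\ell,p)$, with target half of its sites.
- For $0\le\ell\le T$, place a floor of side $4r$ centered at $o+(\ell w-w/2,\ell w-w/2)$. Its windows contain exactly layer $\ell$, and its target is half of that layer's sites.
- Each constraint receives a floor and a bank whose middle is a single ceiling. The floor and the ceiling both have target $a^*$, and both zones have side $\Theta(Nu)$.

For a constraint between a spur and $Z^+$, place the two zones inside the region $(0,2)\times(2,4)$ of the top tile, translated with layer $T$. Windows positioned there contain exactly those two clusters. For any other constraint, a window centered within $w/10$ in each coordinate of the midpoint of its grid edge or square contains exactly its clusters. Its zones can therefore be placed anywhere in a square of side $w/5$.

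In case (ii), discard the banks in the first item. Inside each of their ceilings, place a floor and a disjoint bank whose middle is a ceiling, both with the original target. Each test is then enforced in both directions.

We check (S1). At level $j$, clusters and contents have at most $3^jm^{O(1)}$ sites. Test positions are separated from each other, and from the relevant coordinate lines, by $2^ju/m^{O(1)}$. Also $V\le3^Jm^{O(1)}$. Since $\sqrt3<2$, a sufficiently large polynomial $u$ allows ceilings with constant content and gives (S1) at all levels. In case (ii) we have $J=0$, so the smaller zones satisfy (S1) as well.

We check (S2). Within one chain, including its spur constraint, all zone positions have values of $x-y$ within $8r<w$ of each other. This gives (S2) for those zones. Place the remaining zones greedily, making each disjoint modulo $w$ from all zones within distance $14w$. These other zones lie in $O(1)$ squares of side $O(r)$. They exclude $O(r^2)$ centers out of $\Omega(w^2)$, so a choice exists when $K_0$ is large.

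Apply Lemma 11 to obtain the layout, $L$ and $U$.

*Completeness.* Given a satisfying assignment, fill the clusters at even depth in the trees of true variables, and at odd depth in the trees of false variables. In a chain, fill all positive sites if its spur is empty, and all negative sites otherwise. Every target is met exactly, so all loads lie in $[L,U]$.

*Soundness.* Suppose all loads lie in $[L-\Gamma,U+\Delta]$. Lemma 11(c) gives the hypotheses of Lemma 10, so every chain has value outside $[\frac14,\frac34]$. In every constraint, the filled fractions sum to within

$$\varepsilon=(\Delta+\Gamma+600)/a^*\le2(2/3)^J\delta/M$$

of 1. Since $\Lambda=O(J+1)$ and $M\ge m\ge\rho_i(m)$, a sufficiently large $C$ gives $(\Lambda+1)\varepsilon\le1/20$.

Let $\varphi$ be the filled fraction at nodes of even depth, and one minus that fraction at nodes of odd depth. Adjacent nodes in a tree have values of $\varphi$ within $\varepsilon$ of each other. Every node is within $\Lambda$ steps of a spur in its tree, so it has $\varphi\le0.3$ or $\varphi\ge0.7$. Consequently each tree is entirely low or entirely high.

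Call a variable true when its tree is high. The three values at a clause sum to within $1/20$ of 1, so exactly one of them is high. The formula is satisfiable.

Finally, satisfiable instances have $\mathrm{OPT}\ge L$. A $(\Delta,\Gamma)$-solution therefore decides the instance. □

**Corollary 13** *For fixed parameters, finding a $(\Delta,\Gamma)$-solution is NP-hard in each of the following cases:*

*(a) $1\le\Gamma\le w\,2^{-C(\Delta+1)}$, which includes $\Delta=0$ and $\Gamma=cw$ for large $w$;*

*(b) $w$ is sufficiently large and $\Delta+\Gamma\le c\log^{3/2}w$;*

*(c) $s\ge2$, $w\ge s^C$, $0\le\Delta\le\rho_1(s)/C-1$, and $\Gamma\le w/s^C$.*

**Proof:** For (a), use Theorem 12(i) and Lemma 2 with $m=2^{O(\Delta+1)}$. For (b), use Theorem 12(ii) and Lemma 1(b), with $m$ a small fixed power of $w$. For (c), use Theorem 12(i) with $m=s$. In (b) and (c), first raise $\Gamma$ to 1 if necessary. □

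Together with Theorems 5, 6 and 7, this proves the four results stated in the Introduction.

## 6 Conclusions and Future Directions

Unless P = NP, the optimal polynomial-time density error for site-based filling is $\Theta(1/w)$ under a strict cap. It is $\Theta(\log^{3/2}w/w^2)$ when the cap has the same tolerance as the objective. In both cases, rounding the linear program over all windows is optimal up to a constant factor. These are worst-case statements, and we have not evaluated the algorithms on industrial layouts.

Open questions include:

- determining the order of $\rho_1(m)$ between $\log m$ and $\log^{3/2}m$;
- deciding whether loss $o(w)$ without overshoot is achievable when $n=O(w)$, since our hard layouts are many windows wide; and
- finding the corresponding thresholds for smoothly weighted windows.

## Appendix: Freely Shaped Fill

In the geometric formulation of [8], fill may have any shape that obeys the minimum width and spacing rules and keeps a buffer distance from features. We show that the lower bounds hold there, with adjusted constants, when the width, spacing and buffer distance are all 1 and the window side is $6w$.

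Replace each cell by a $6\times6$ pattern of unit squares, indexed by $\{0,\dots,5\}^2$.

- A site becomes solid metal except for holes at $(0,0)$ and $\{2,3,4\}^2$.
- A feature becomes the site pattern with $(3,3)$ added.
- A void cell becomes the feature pattern with $(0,0)$ added and with $(3,0)$ and $(0,3)$ removed.

These patterns obey the width and spacing rules. The only room for fill is the square $(3,3)$ of a site pattern. The minimum width forces that square to be used entirely or not at all.

The void pattern and the unfilled site pattern have the same row sums and column sums. Their difference therefore affects a window only in the at most four patterns containing its corners, and by at most 1 in each. Hence the metal area of any $6w\times6w$ window, at any real position, is within 4 of $26w^2$ plus a convex combination of original loads. At aligned positions, it is exactly $26w^2$ plus the corresponding load.

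Use the area bounds $26w^2+L-5$ and $26w^2+U+5$, and apply Theorem 12 with $\Delta+5$ and $\Gamma+5$. This gives the same hardness for freely shaped fill.
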